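# Globally optimal gaits of Purcell's swimmer with a short central link

Claude

*Autonomous unpublished manuscript*

**Abstract**—Purcell's three-link swimmer is the standard test case for gait optimization at low Reynolds number. Its known efficiency-optimal gaits of finite amplitude are single loops in the plane of joint angles, obtained numerically as local optima. In this work, we maximize Lighthill's efficiency over all motions, with no assumption of periodicity or symmetry. We use resistive force theory with drag ratio 2, and assume that the length ratio $l_0/l_1$ of the central and side links is sufficiently small. The joints may be unlimited, bounded by $\pi$, or limited by self-collision. We prove that the maximum is attained by a periodic gait and is asymptotic to $0.97\ldots(l_0/l_1)^2$, with an explicit constant and a relative correction of exact order $(l_0/l_1)^{2/3}$. Every optimal gait *tacks*: the swimmer folds to one side, performs of order $l_1/l_0$ turning strokes, and then does the same on the other side. Finally, we prove that in this regime the optimum is more than twice as efficient as any collision-free single loop. It is more than three times as efficient as any such loop with the two usual symmetries.

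## I. Introduction

The swimmer proposed by Purcell [1] consists of three rigid links and two actuated joints. Its equations of motion under resistive force theory were derived in [2]. A basic problem is to find the shape changes that maximize Lighthill's energy efficiency.

At finite amplitudes, this problem has been studied numerically. The work [3] optimized Fourier coefficients and found a nearly circular gait, symmetric about both diagonals of the joint-angle plane. The same gait was recovered geometrically in [4]. The comment [5] reported an off-center oval which is 1.53 times more efficient; see also [6]. Recently, Berkovich Lahav, Wiezel and Or [7] applied Pontryagin's Maximum Principle to doubly symmetric gaits. They found a large-amplitude gait that swims in the reverse direction and improves on [3] by 46%. All of these gaits are simple closed curves, as are the optima found by stochastic search for sliding three-link bodies in [8].

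Rigorous results concern other settings. The work [9] proves existence of optimal strokes for a prescribed displacement along a line. The works [10] and [11] determine optimal strokes of small amplitude. None of these decides how far the improvements in [5] and [7] can continue, or whether the best gait is a single loop.

In this work, we answer both questions when the central link is short. We first reduce the dynamics to an explicit form, in which a pointwise inequality bounds the efficiency of every motion. This bound is asymptotically attained by a gait with many loops. Next, we analyze near-equality in the bound, which gives the existence and structure of the global optimum (Theorem 1). Finally, we show that collision-free single loops miss the optimum by a factor of more than two (Theorem 2).

## II. Purcell's swimmer model and its short-link limit

### A. The model and the optimization problem

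We use the model of [2], [7], with drag coefficients $c_t=1$, $c_n=2$ and link lengths $l_1=l_2=1$, $l_0=2h$. The central link has midpoint $\mathbf r$ and orientation $\theta$. The side links point in the directions $\theta+\phi_1$ and $\theta+\pi-\phi_2$. A link element with velocity $\mathbf v$ and unit normal $\mathbf n$ experiences the force density $-(\mathbf I+\mathbf n\mathbf n^T)\mathbf v$. The total force and torque vanish.

We also allow the central sphere of [7], provided that its radius is proportional to $h$. Its translational resistance is then $2kh$, with $k\ge0$ fixed, and its rotational resistance is $O(h^3)$. Purcell's swimmer is the case $k=0$.

The power $\dot\Phi^T\mathbf W\dot\Phi$ defines a length element $d\ell^2=d\Phi^T\mathbf W\,d\Phi$ on the plane of $\Phi=(\phi_1,\phi_2)$. A *motion* is a nonconstant, locally Lipschitz path $\Phi(t)$. Its efficiency is

$$
\xi=\limsup_{t\to\infty}\frac{L\,|\mathbf r(t)-\mathbf r(0)|^2}{t\int_0^t\dot\Phi^T\mathbf W\dot\Phi\,dt},\qquad L=2+2h .
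$$

A *gait* is a motion which is periodic modulo $2\pi$. If its net rotation is not a multiple of $2\pi$, then $\mathbf r$ stays bounded and $\xi=0$.

We use the coordinates

$$a=\tfrac12(\phi_1+\phi_2),\qquad \gamma=\tfrac12(\phi_2-\phi_1).$$

The angle $a$ folds the side links together, and they are parallel at $a=\pm\pi/2$. The angle $\gamma$ rotates the central link between them.

The joint range $\Omega$ is one of three sets:

1. the whole plane;
2. the box $|\phi_i|\le\pi$;
3. the *collision-free set*, which is the closure of the set of shapes with $|\phi_i|<\pi$ and disjoint side links.

For small $h$, elementary trigonometry shows that the third set contains the hexagon $\{|a|\le\pi/2,\ |a|+|\gamma|\le\pi\}$ and lies within $|a|\le\pi/2+O(h)$. Decreasing $|a|$ at fixed $\gamma$ preserves all three sets. We denote by $\xi^*$ the supremum of $\xi$ over all motions in $\Omega$.

Throughout, $K$ and $\delta$ denote positive constants independent of $h$, which may change from line to line. We write $f\asymp g$ if $K^{-1}g\le f\le Kg$.

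### B. Reduced equations for a short central link

Denote

$$S=\sin a,\quad C=\cos a,\quad z=S^2,\quad \zeta=C^2,\quad E=1+C^2,\quad s=\sin\gamma,\quad c=\cos\gamma,$$

and define

$$
\Lambda=\int_0^S\frac{d\sigma}{2-\sigma^2},\qquad \lambda=3S\Lambda,\qquad w^2=\frac{2(1+z)}{3E},
$$

$$
p=1+3z-\lambda(1+2z),\qquad q=C(2-\lambda),\qquad m=1-3\zeta .
$$

The following lemma uses a shape-dependent body frame, in the spirit of [12]. It is proved in Appendix A.

**Lemma 1.** *Let $u=a-3hSc/(1+S^2)$, and evaluate the above functions of $a$ at $u$. Then*

$$
d\ell^2=(1+O(h))\,(w^2du^2+h^2g\,d\gamma^2),\qquad 1\le g\le2. \tag{1}
$$

*There is a smooth body frame whose origin is $\mathbf r$ whenever $\sin a=0$, whose orientation is $\vartheta=\theta-\gamma+O(h)$, and whose body velocity is*

$$
\big(h\mathbf P+O(h^2)\big)\dot u+\big(h^2c^2\mathbf M+O(h^3)\big)\dot\gamma . \tag{2}
$$

*Here, in components $(x,y,\vartheta)$,*

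$$
\mathbf P=\frac1{E^2}\Big(-s(p+qc),\ \ mc-Cs^2,\ \ -3Ss(1+2z+Cc)\Big), \tag{3}
$$

*and $\mathbf M(u)$ is smooth, with*

$$M^x=-\frac{3S(2-\lambda)}{E^2(1+z)},\qquad M^y=0 .$$

*All terms are smooth in $h$ and $2\pi$-periodic in $u$ and $\gamma$.*

Except in Appendix A, functions of $a$ are from now on evaluated at $u$. Note that $u=a$ when $\sin a=0$. The constants governing the problem are

$$
\kappa=-p|_{z=1}=\frac{9}{\sqrt2}\ln(1+\sqrt2)-4=1.6090\ldots,\qquad J_0=\frac{\sqrt3}{2}\,\kappa .
$$

## III. Optimization over half-gaits

Let $\Sigma$ be the set $\{\sin a=0\}$ for unlimited joints, and $\{a=0\}$ for the two bounded ranges. Its shapes are symmetric about the point $\mathbf r$.

A *half-gait* is an arc in $\Omega$, of positive length, which has both ends in $\Sigma$ and lies in one strip $j\pi\le a\le(j+1)\pi$. It may intersect itself any number of times. Its *ratio* is $J=|\Delta\mathbf r|/\ell$, and $J^*$ is the supremum of these ratios.

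The cancellation of rotation in the next proof is known [8], [13]. What we need is that restricting to half-gaits loses nothing.

**Lemma 2.** *A half-gait of ratio $J$ extends to a gait of efficiency $LJ^2$. Every arc in $\Omega$ with ends in $\Sigma$ satisfies $|\Delta\mathbf r|\le J^*\ell$. Moreover, $\xi^*=LJ^{*2}$.*

*Proof.* Rotating the swimmer by $\pi$ and exchanging its side links gives the symmetry $(a,\gamma,\mathbf r,\theta)\mapsto(-a,\gamma,-\mathbf r,\theta)$. Reflect the half-gait in the line of $\Sigma$ on which it ends, and traverse the image backwards. This restores the shape and the orientation, and doubles the displacement. At constant power, the efficiency is $LJ^2$.

At almost every time at which $\Phi\in\Sigma$, we have $\dot a=0$, and hence $\dot{\mathbf r}=0$ by symmetry. Each excursion from $\Sigma$ is a half-gait, so summation gives the second claim.

Any arc can be joined to $\Sigma$ at both ends with bounded additional length. Thus $|\Delta\mathbf r|\le J^*\ell+O(1)$. The Cauchy–Schwarz inequality gives $\ell^2\le t\int_0^t\dot\Phi^T\mathbf W\dot\Phi\,dt$, and therefore $\xi\le LJ^{*2}$. ∎

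## IV. Gaits of maximal Lighthill's efficiency

### A. Motivation: a tacking gait

At $u=\pm\pi/2$ and $c=0$, equation (3) gives $\mathbf P=s(\kappa,0,\mp9)$. Small strokes of the folded swimmer thus rotate it about a pivot at distance $\kappa/9$ from the frame's origin. Repeating one such stroke only drives the swimmer around a circle. However, folding to the other side moves the pivot to the other side of the origin. Alternating between the two pivots produces straight motion.

To make this quantitative, put $\Delta=h^{1/3}$ and $n=\lceil1/h\rceil$. Move from $(a,\gamma)=(0,0)$ to $(\pi/2,0)$, go $n$ times around the rectangle

$$
\pi/2-\Delta\le a\le\pi/2,\qquad |\gamma|\le\pi/2, \tag{4}
$$

and return. This half-gait lies in the hexagon.

On the sides $\gamma=\pm\pi/2$ we have

$$u=a,\qquad w=2/\sqrt3+O(\Delta^2),\qquad P^x=\pm\kappa+O(\Delta^2),\qquad P^y=O(\Delta).$$

These sides have total length $\asymp h^{-2/3}$. By (1), the rest of the path has length $O(1+nh)=O(1)$.

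By (2), the frame moves by $O(h)$ per unit length, so $\vartheta$ varies by $O(h^{1/3})$ along the whole path. Hence, on the sides $\gamma=\pm\pi/2$, the progress per unit length in one fixed direction is $J_0h(1+O(h^{2/3}))$. We conclude that

$$
J^*\ge J_0h\,(1-Kh^{2/3}). \tag{5}
$$

### B. Bounds for all half-gaits

Parametrize arcs by $\ell$, and put $\mathbf v=(v_1,v_2)=(w\dot u,\ h\dot\gamma)$. By (1), $|\mathbf v|\le1+O(h)$. By (2), the frame's origin moves with velocity $J_0h\,\mathbf b+O(h^2)$, where

$$
\mathbf b=\mathbf D(\vartheta)\mathbf B\mathbf v,\qquad
\mathbf B=\frac1{J_0}\begin{bmatrix}P^x/w&c^2M^x\\P^y/w&0\end{bmatrix},
$$

and $\mathbf D(\vartheta)$ is the rotation matrix. The key estimate is proved in Appendix B.

**Lemma 3.** *For all shapes, the Frobenius norm of $\mathbf B$ satisfies $|\mathbf B|^2\le1-\delta(C^2+c^2)$.*

In particular, $J^*\le J_0h(1+O(h))$. We next examine half-gaits that come close to this bound. A *stroke* is a passage of $\sin\gamma$ from $-1/2$ to $1/2$, or back.

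**Lemma 4.** *There is $\eta_1>0$ with the following property. Let $h\le\eta\le\eta_1$, and consider a half-gait of length $T$, with $N$ strokes and ratio at least $J_0h(1-\eta)$. Then*

$$
\frac1{K\eta}\le T\le\frac{K\sqrt\eta}{h},\qquad
\frac{T}{K\sqrt\eta}-1\le N\le\frac{K\eta T}{h},\qquad
|\Delta\vartheta|\asymp hT . \tag{6}
$$

*Proof.* By symmetry, assume that $0\le u\le\pi$. Choose the $x$ axis along $\Delta\mathbf r$, and put $\epsilon^2=C^2+c^2$.

*Step 1: the loss.* The mean of $1-b_x$ is at most $\eta+O(h)$. Lemma 3 gives

$$
|\mathbf b-\mathbf e_x|^2+\delta\epsilon^2\le2(1-b_x)+O(h).
$$

By (3), $\mathbf B=\operatorname{diag}(s,0)+O(\epsilon)$. Therefore

$$|(sv_1-\cos\vartheta,\ \sin\vartheta)|\le|\mathbf b-\mathbf e_x|+K\epsilon .$$

The second column of $\mathbf B$ is $O(\epsilon^2)$, so $b_x\le|v_1|+K\epsilon^2$. Hence

$$v_2^2\le1-v_1^2+O(h)\le2(1-b_x)+K\epsilon^2+O(h).$$

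Together, these estimates show that the bounded function

$$
\mathcal E=C^2+c^2+\sin^2\vartheta+(sv_1-\cos\vartheta)^2+v_2^2
$$

satisfies

$$
\int_0^T\mathcal E\,d\ell\le K\eta T. \tag{7}
$$

*Step 2: folding has a fixed cost.* Initially $C^2=1$, and $|\dot u|\le2$. Thus $\int\mathcal E\ge\delta\min(T,1)$. For small $\eta_1$, inequality (7) forces $T\ge1/(K\eta)$.

*Step 3: efficient strokes turn the swimmer.* In the strip, $C=0$ only at $u=\pi/2$. Equations (2) and (3) therefore give

$$\dot\vartheta=-\tfrac{9\sqrt3}2h\,sv_1+hO(\epsilon+h).$$

Multiply by $\cos\vartheta$, and use $sv_1\cos\vartheta=1+O(\sqrt{\mathcal E})$. Integrating and using (7), we obtain

$$
\sin\vartheta(\ell)=\sin\vartheta(0)-\tfrac{9\sqrt3}2h\ell+O(hT\sqrt\eta). \tag{8}
$$

For small $\eta_1$, the root mean square of the right side is at least $\delta hT$. That of the left side is at most $K\sqrt\eta$. This proves $hT\le K\sqrt\eta$. It then follows from (8) that $|\sin\vartheta|\le K\sqrt\eta$ throughout, and that $|\Delta\vartheta|\asymp hT$.

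*Step 4: counting strokes.* Since $\mathcal E\ge c^2+h^2\dot\gamma^2\ge2h|\dot s|$, each stroke contributes at least $2h$ to (7). This gives the upper bound on $N$.

Cut the arc at the ends of its strokes. On each of the $N+1$ resulting intervals $I$, either $s\ge-1/2$ throughout or $s\le1/2$ throughout. By Step 3, $\cos\vartheta$ has constant sign. Hence, wherever $\mathcal E$ is small in $I$, $\dot u$ is close to $\pm\sqrt3/2$, with a sign depending only on $I$. Consequently $\pm\dot u\ge\frac12-K\mathcal E$ on $I$.

It follows that either $\int_I\mathcal E\ge|I|/(4K)$, or $u$ changes by at least $|I|/4$. In the second case,

$$\int_I\mathcal E\ge\tfrac12\int_I\cos^2u\,|du|\ge\delta|I|^3 .$$

Summing, we obtain $\sum_I\min(|I|,|I|^3)\le K\eta T$.

Finally, $\min(y,y^3)\ge\sigma^2(y-\sigma)$ for $y\ge0$ and $0<\sigma\le1$. Taking $\sigma^2=2K\eta$ gives $(N+1)\sigma\ge T/2$, which is the lower bound. ∎

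### C. Results for the global optimum

A *tack* of a gait is a maximal arc lying in one strip $j\pi\le a\le(j+1)\pi$.

**Theorem 1.** *For each of the three joint ranges, and all sufficiently small $h$, the following hold.*

*(a) The maximal efficiency over all motions is attained by a gait with two tacks per period, and*

$$
\xi^*=\frac38\kappa^2\Big(\frac{l_0}{l_1}\Big)^2(1-\varepsilon_h),\qquad \varepsilon_h\asymp h^{2/3}.
$$

*(b) Every optimal gait consists of tacks on alternating sides. Each tack has length $\asymp h^{-2/3}$ and contains $N\asymp1/h$ strokes. Successive tacks turn the frame in opposite senses, through angles $\asymp h^{1/3}$. The mean of $\cos^2a+\cos^2\gamma$ over a tack is $O(h^{2/3})$.*

*Proof.* (a) By (5), Lemma 4 applies to a maximizing sequence of half-gaits, with $\eta=Kh^{2/3}$. For fixed $h$, their lengths are therefore bounded above and away from zero. Parametrize them at constant speed on $[0,1]$, and shift the angles by multiples of $2\pi$ if necessary. A subsequence converges uniformly, with weakly convergent derivatives. The dynamics are linear in $\dot\Phi$, so the displacements converge, while length is lower semicontinuous. Thus the limit attains $J^*$, and Lemma 2 gives an optimal gait.

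Write $J^*=J_0h(1-\eta_*)$, and apply Lemma 4 with $\eta=\max(\eta_*,h)$. The two bounds on $T$ imply $\eta\ge\delta h^{2/3}$. Together with (5), this gives $\eta_*\asymp h^{2/3}$. The formula follows from $\xi^*=(2+2h)J^{*2}$.

(b) An optimal gait cannot remain in one strip. Otherwise, many periods of it, joined to $\Sigma$ at both ends, would form arbitrarily long half-gaits with ratios tending to $J^*$. This contradicts (6).

Its displacement per period equals $J^*$ times its length. By Lemma 2 and the triangle inequality, all its arcs between points of $\Sigma$ have ratio exactly $J^*$ and a common direction of displacement. In particular, every tack is an optimal half-gait. The claims now follow from (6)–(8), with $\eta\asymp h^{2/3}$. The turning sense alternates because the slope in (8) is reversed when $S<0$. ∎

## V. Maximal efficiency of single-loop gaits

A gait is *simple* if it traces a Jordan curve in the plane of joint angles. It is *doubly symmetric* if this curve is invariant under reflection in both lines $\phi_1=\pm\phi_2$, as in [3] and [7].

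### A. Formulation as a line integral

Consider a simple gait in the square $|a|,|\gamma|\le\pi$, that is, in $|\phi_1|+|\phi_2|\le2\pi$. On this square, we redefine the frame by transporting it from $\gamma=0$ along the lines $u=\text{const}$. This removes the $\dot\gamma$ term from (2), and leaves the body velocity $(h\mathbf P+O(h^2))\dot u$.

By Green's theorem, the net rotation is $O(h)$. It must therefore vanish if $\xi>0$.

**Lemma 5.** *If such a gait has zero net rotation and $|\Delta\mathbf r|\ge J_0h\ell/2$, then $\ell\le K$, and*

$$
|\Delta\mathbf r|=h\Big|\oint(P^x,P^y)\,du\Big|+O(h^2\ell),\qquad
\oint P^\vartheta du=O(h\ell). \tag{9}
$$

*Proof.* We first show that $|\Delta\mathbf r|\le Kh(1+h\ell)$. A Jordan curve has arbitrarily fine simple inscribed polygons [14]. It therefore suffices to bound the frame's net translation around a simple polygon in the $(u,\gamma)$ plane.

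Remove triangular ears one at a time, keeping the base vertex [15]. This does not increase $\int|du|$, which is at most $K\ell$. The curvature of the connection is $O(h)$, so the motion around an ear of area $A$ is $O(hA)$.

Each removal multiplies the net motion by a conjugate of that ear's motion. The conjugating motion is generated by part of the current polygon, so its translation is $O(h\ell)$. Each factor thus has translation $O(hA(1+h\ell))$. The total area is bounded, and summation proves the claim.

The assumption on $|\Delta\mathbf r|$ now gives $\ell\le K$. Hence $\vartheta$ varies by $O(h)$, and (9) follows by integration. ∎

The line integral is estimated in Appendix C, which proves the following.

**Lemma 6.** *Under the assumptions of Lemma 5, and for small $h$,*

$$\Big|\oint(P^x,P^y)\,du\Big|\le(1-\delta)\frac{J_0\,\ell}{\sqrt j},$$

*where $j=2$ if the gait is collision-free, and $j=3$ if it is doubly symmetric.*

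### B. Results for single-loop gaits

**Theorem 2.** *Let $\xi^*$ be the maximal efficiency of collision-free motions. For all sufficiently small $h$:*

*(a) every collision-free simple gait has $\xi<\xi^*/2$;*

*(b) every doubly symmetric simple gait with $|\phi_1|+|\phi_2|\le2\pi$ has $\xi<\xi^*/3$, even if its links cross.*

*Proof.* By Theorem 1, $\xi^*=(1+o(1))LJ_0^2h^2$. A gait with $|\Delta\mathbf r|<J_0h\ell/2$ has $\xi\le(\frac14+o(1))\xi^*$. Lemmas 5 and 6 apply to all other gaits of positive efficiency. ∎

These constants are not far from sharp. Consider the rectangles $|a|\le h^{1/3}$, $\gamma_1\le\gamma\le\gamma_2$, which have zero net rotation. By (3), the range $[\pi/4,\ \pi-h^{1/3}]$ gives $\xi/\xi^*\to0.44\ldots$, and is an off-center loop like that of [5]. The range $[-0.94,\ 0.94]$ gives $\xi/\xi^*\to0.29\ldots$.

Tacking also remains advantageous under a tighter bound $|\phi_i|\le\phi_{\max}$, with $3\pi/4<\phi_{\max}<\pi$. Replacing the second condition in (4) by $|\gamma|\le\phi_{\max}-\pi/2$ gives $\xi/\xi^*\to\cos^2\phi_{\max}>1/2$. For the bound of $2.8$ rad used in the displacement problem of [7], this limit is $0.88\ldots$.

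## VI. Conclusion

In this work, we analyzed the global efficiency problem for Purcell's swimmer with a sufficiently short central link. The optimum exists, and it alternates between two long sequences of turning strokes. To leading order, allowing the links to cross brings no gain. Restricting to collision-free single loops loses more than half of the efficiency.

The results have two main limitations. First, we have not estimated how small $l_0/l_1$ must be, and we make no claim for equal links or for the calibrated robot of [7]. The gait (4) offers an initial guess for a numerical study of those cases. Second, the optimal gait brings the side links close together. As noted for large strokes in [5], resistive force theory then describes real fluids only for very slender links.

## Appendix A: Proof of the reduced equations

In this appendix, we prove Lemma 1. Take the frame with origin $\mathbf r$ and orientation $\theta-\gamma$, and denote its body velocity by $(\mathbf V,\omega)=(X,Y,\omega)$. The joints are at $\pm\mathbf d$, where $\mathbf d=h(c,s)$, and the side links have directions $(\pm C,S)$. The joint velocities are $\mathbf V\pm\mathbf U$, where

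$$\mathbf U=(\dot d_x-\omega d_y,\ \dot d_y+\omega d_x).$$

Put $\mathbf R=(1+k)\mathbf I+\mathbf n_0\mathbf n_0^T$, with $\mathbf n_0=(-s,c)$. The force and torque balances, divided by two, are

$$
\begin{aligned}
(1+S^2)X-S\omega-CS\,U_y+h(\mathbf{RV})_x&=0,\\
EY+C\dot a-CS\,U_x+h(\mathbf{RV})_y&=0,\\
-SX+\tfrac23\omega+C\,U_y+\mathbf d\times\mathbf f&=O(h^3)(\omega+\dot\gamma).
\end{aligned}\tag{A1}
$$

Here $\mathbf f$ is half the difference of the forces that the side links exert on the fluid:

$$
\mathbf f=\big((1+S^2)U_x-CSY-S\dot a,\ \ EU_y-CSX+C\omega\big).
$$

The system is nonsingular at $h=0$. Up to terms of order $h^2$, its solution is

$$
\begin{aligned}
X&=-\frac{CS}{E}\dot d_y-\frac{hs}{E^2}(3S^2+2Cc)\,\dot a,\\
Y&=-\frac CE\dot a+\frac{CS}E\dot d_x+\frac{hC}{E^2}(2+k-s^2)\,\dot a,\\
\omega&=-\frac{3C}{E}\dot d_y-\frac{3hSs}{E^2}(1+S^2+Cc)\,\dot a .
\end{aligned}\tag{A2}
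$$

*The metric.* In the variables $(X,Y,\omega,\dot a,h\dot\gamma)$, the power is a quadratic form which is smooth in $h$ and positive definite at $h=0$. Equations (A1) minimize it over $(X,Y,\omega)$. Up to a factor $1+O(h)$, the minimum is

$$
w^2\Big(\dot a-\frac{3S}{1+S^2}\dot d_x\Big)^2+\frac{2\dot d_x^2}{1+S^2}+\frac{2\dot d_y^2}{E}.
$$

The expression in parentheses is $\dot u+O(h)\dot a$, which proves (1).

*The first-order frame.* Shift the origin by $\Lambda\mathbf e_y$. Since $\Lambda'=C/E$, this cancels the first term of $Y$ and replaces $X$ by $X-\Lambda\omega$. All coefficients are now $O(h)$.

A further change of frame of size $O(h)$ adds an exact differential, up to $O(h^2)$. We use it to integrate the terms in $\dot d_x$ and $\dot d_y$ by parts, and to remove the term $h(2+k)\,dS/(2-S^2)^2$. The translational part of this change can be chosen to vanish at $S=0$. Using

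$$(CS/E)'=(3C^2-1)/E^2,\qquad (C/E)'=-S^3/E^2,$$

we obtain $h\mathbf P\,da+O(h^2)$, with $\mathbf P$ as in (3).

*The second-order frame.* In the coordinates $(u,\gamma)$, the coefficient of $d\gamma$ is $h^2\mathbf Q(u,\gamma)+O(h^3)$. Put $\mathbf M=2\langle\mathbf Q\rangle$, where brackets denote the mean over $\gamma$. The periodic change of frame

$$-h^2\int_0^\gamma(\mathbf Q-c^2\mathbf M)\,d\gamma$$

gives (2). It does not move the origin at $S=0$, since the translational part of $\mathbf Q$ vanishes there.

It remains to compute $\mathbf M$. The quantity $h^2\mathbf M/2$ is the leading term of the mean drift over one revolution with $\dot\gamma=1$ and $\dot u=0$. This term is unaffected by changes of frame of size $O(h)$.

First take $\dot a=0$ instead. To leading order, $\mathbf f=(2\dot d_x,\dot d_y)/E$, and hence

$$
\langle U_y\rangle=-\frac{3Ch^2}{2E},\qquad \langle\mathbf d\times\mathbf f\rangle=\frac{3h^2}{2E}.
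$$

The terms $\langle U_x\rangle$ and $h\langle\mathbf{RV}\rangle$ are $O(h^3)$. Averaging (A1) gives

$$
\langle(X,Y,\omega)\rangle=-\frac{h^2}{2E^2}\,(6C^2S+9S^3,\ 0,\ 18S^2).
$$

In units of $h^2/(2E^2)$, three corrections must be added to the $x$ component:

- the frame's oscillation through the angle $-3Cd_y/E$ adds $-3C^2S$;
- the shift by $\Lambda\mathbf e_y$ adds $6S\lambda$;
- holding $u$ fixed, so that $\dot a=-3hSs/(1+z)$, adds $3Sp/(1+z)$.

The corresponding corrections to the $y$ component have zero mean. The total is

$$-9S+6S\lambda+\frac{3Sp}{1+z}=-\frac{3S(2-\lambda)}{1+z},$$

as claimed. ∎

## Appendix B: Proof of the pointwise bound

In this appendix, we prove Lemma 3. As functions of $z\in[0,1]$,

$$
\lambda=\tfrac32z+\tfrac14z^2+\tfrac3{40}z^3+\cdots,\qquad
p=1+\tfrac32z-\tfrac{13}4z^2-\tfrac{23}{40}z^3-\cdots .
$$

The omitted coefficients are positive for $\lambda$ and negative for $p$. Thus $\lambda$ is increasing and convex, and $p$ is concave. Direct evaluation gives

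$$\lambda(\tfrac34)=1.3093\ldots,\quad \lambda(1)=1.8696\ldots,\quad \lambda'(1)=2.4348\ldots,\quad p(\tfrac34)=-0.023\ldots .$$

Consequently $\frac32z\le\lambda\le2z$. For $z\le\frac34$,

$$
\max(-0.03,\ 1-1.38z)\le p\le1+\tfrac32z-\tfrac{13}4z^2<1.2 . \tag{B1}
$$

For $\zeta=1-z\le\frac14$,

$$
-\kappa+6.3\zeta\le p\le0,\qquad 0<2-\lambda\le\min(0.7,\ 0.131+2.44\zeta). \tag{B2}
$$

We have $|\mathbf B|^2=F/H$, where

$$
F=s^2(p+qc)^2+(mc-Cs^2)^2+\nu c^4,\qquad
\nu=\frac{6z(2-\lambda)^2}{E(1+z)}\le3z(2-\lambda)^2,
$$

$$
H=\tfrac12\kappa^2E^3(1+z)\ge\kappa^2\big(1+\tfrac52\zeta+\tfrac12\zeta^2\big),\qquad \kappa^2>2.588 .
$$

*Case $\zeta\ge1/4$.* By (B1) and $|q|\le2|C|$, the first term of $F$ is at most

$$(1.2|s|+|C|)^2\le2.64s^2+2.2\zeta .$$

The second term is at most $m^2+\zeta$. Also, $\nu\le3z(2-\frac32z)^2<2.64$. Therefore

$$
H-F\ge-1.052+9.27\zeta-7.706\zeta^2 .
$$

This concave function exceeds $0.5$ at $\zeta=1/4$ and at $\zeta=1$.

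*Case $\zeta\le1/4$.* Expanding,

$$
F=p^2s^2+m^2c^2+\nu c^4+2s^2cC\,[p(2-\lambda)-m]+\zeta s^2[(2-\lambda)^2c^2+s^2].
$$

By (B2), the first bracket has absolute value at most $2.13$, and the second is at most $1$. By convexity,

$$m^2+\nu\le(1-3\zeta)^2+3(0.131+2.44\zeta)^2\le1.06+2.7\zeta .$$

Thus $F\le\kappa^2s^2+1.06c^2+2.7\zeta+4.26|cC|$, and

$$
H-F\ge1.52c^2+3.77C^2-4.26|cC| .
$$

This quadratic form is positive definite. Since $H$ is bounded, the two cases prove the lemma. ∎

## Appendix C: Proof of the bounds for simple gaits

In this appendix, we prove Lemma 6. Almost every line $u=\text{const}$ that meets the gait crosses it transversally at finitely many points $\gamma_1<\dots<\gamma_{2n}$, in alternating directions. Here $n=n(u)\ge1$. Put

$$
\boldsymbol\Gamma(\gamma)=\big(-s(p+qc),\ mc-Cs^2\big),\qquad
\mathbf Z(u)=\tfrac12\sum_{i=1}^{2n}(-1)^i\,\boldsymbol\Gamma(\gamma_i).
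$$

Then $\oint(P^x,P^y)\,du=\pm2\int\mathbf ZE^{-2}du$, while $\ell\ge(2-O(h))\int nw\,du$ by (1). We will show that

$$
\Big|\int\frac{\mathbf Z}{E^2}\,du\Big|\le\int\frac{n\beta_j}{E^2}\,du+O(h\ell), \tag{C1}
$$

where

$$
\beta_j=\frac{J_0wE^2}{\sqrt j}=\kappa\sqrt{\frac{E^3(1+z)}{2j}}\ge\frac{\kappa}{\sqrt j}(1+\zeta).
$$

All the numerical comparisons with $\beta_j$ below are strict on compact sets. They remain valid with $(1-\delta)\beta_j$ in place of $\beta_j$, which gives the lemma.

### A. Collision-free gaits

Let $\|(p,q,m,C)\|$ be half the diameter of the curve $\boldsymbol\Gamma$, regarded as a seminorm of four independent coefficients. Then $|\mathbf Z|\le n\|(p,q,m,C)\|$.

Half the chord between the parameters $\sigma\pm\tau$ has length $|\sin\tau|\,|\mathbf A_1+\mathbf A_2\cos\tau|$, where

$$\mathbf A_1=(p\cos\sigma,\ m\sin\sigma),\qquad \mathbf A_2=(q\cos2\sigma,\ C\sin2\sigma).$$

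This gives

$$
\|(p,q,m,C)\|\le\max(|p|,|m|)+\tfrac12\max(|q|,|C|). \tag{C2}
$$

We also have $\|(1,2,-2,1)\|<2.2$. Indeed, for these coefficients,

$$|\mathbf A_2|^2\le4,\qquad \mathbf A_1\cdot\mathbf A_2=2\cos3\sigma,\qquad |\mathbf A_1|^2+\cos^23\sigma\le3+\sqrt2 .$$

With $y=\cos\tau$, the squared half-chord is thus at most $(1-y^2)(4.42+8y^2)<4.83$.

*Shapes with $z\le2/3$.* Here $C>0$. Put $\rho=1-\frac32z$, so that $m=-2\rho$. By Appendix B and $1-z\le C\le1-z/2$,

$$0\le p-\rho\le3z-\tfrac{13}4z^2,\qquad |q-2\rho|\le z,\qquad |C-\rho|\le z .$$

Subtracting $\rho(1,2,-2,1)$ and applying (C2), we obtain

$$
\|(p,q,m,C)\|\le2.2+0.2z-3.25z^2<2.275-0.59z-0.83z^2\le\beta_2 . \tag{C3}
$$

The last step uses $\sqrt{1+y}\ge1+0.485y$ for $y=z(1-z)/2\le1/8$.

For $z\ge2/3$, Appendix B gives $-1.61+\zeta\le p\le0.39$, $|q|\le|C|$ and $0\le m\le1$. We distinguish two kinds of gaits.

*Gaits contained in $z\ge2/3$.* By connectedness and symmetry, assume that $S>0$. By (9), we may add $P^\vartheta/15$ to $P^x$, at a cost of $O(h\ell)$. This replaces $p$ and $q$ by

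$$p'=p+0.2S(1+2z),\qquad q'=q+0.2SC .$$

The term added to $p$ lies in $[0.6-\zeta,\ 0.6]$. Hence $|p'|\le1.01$ and $|q'|\le1.2|C|$. By (C2), the seminorm is at most

$$1.01+0.6|C|<1.137(1+C^2)\le\beta_2,$$

which proves (C1).

*Gaits meeting $z<2/3$.* On slices with $z\ge2/3$, write $p=p^\flat-(p^\flat-p)$, where $p^\flat=\max(p,-1)$. With $p^\flat$ in place of $p$, the bound (C2) is at most $1+|C|/2<\beta_2$. The remainder contributes at most $p^\flat-p$ to $|\mathbf Z|$ for any $n$, since $|\sum_i(-1)^i\sin\gamma_i|\le2$. Consequently,

$$
|\mathbf Z|-n\beta_2\le\max(|p|,m)+\tfrac12|C|-\beta_2\le\psi(|C|),
$$

where, by (B1) and (B2),

$$
\psi(C)=\max(1.61-6.3C^2,\ 0.45)+\tfrac12C-1.137(1+C^2).
$$

On $[0,1/\sqrt3]$, the function $\psi$ is positive up to $C=0.288\ldots$ and negative afterwards. The integrals over these two parts are $0.097\ldots$ and $-0.152\ldots$. The weight $E^{-2}|du/dC|$ lies between $2/3$ and $1$.

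Hence the integral of $\psi E^{-2}|du|$, taken from $z=2/3$ to any point with $|u|\le\pi/2$ and $z\ge2/3$, is nonpositive. A collision-free gait passes $|u|=\pi/2$ by at most $O(h)$, and in that event $\ell\ge\delta$. Together with (C3), this proves (C1).

### B. Doubly symmetric gaits

The gait projects onto an interval $|u|\le u_1\le\pi$. Its crossings can be relabeled as $\pm\gamma_1,\dots,\pm\gamma_n$, with $\pi\ge\gamma_1>\dots>\gamma_n>0$. Thus

$$\mathbf Z=-Z\mathbf e_x,\qquad Z=\sum_{i=1}^n(-1)^{i-1}G(\gamma_i),\qquad G=s(p+qc).$$

Let $G_\pm$ be the maximum of $\pm G$ on $[0,\pi]$. We claim that

$$
G_+<\beta_3,\qquad G_++G_-<2\beta_3,\qquad \int_0^{u_1}\frac{G_--\beta_3}{E^2}\,du<0. \tag{C4}
$$

The first two inequalities give $Z\le n\beta_3$ and $-Z\le n\beta_3+G_--\beta_3$. Hence (C4) implies (C1).

*Shapes with $z\le3/4$.* By the Cauchy–Schwarz inequality,

$$G^2\le s^2(\tfrac13+c^2)(3p^2+q^2)\le\tfrac49(3p^2+q^2).$$

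By (B1), $|p|\le1+\frac32z-\frac{13}4z^2$, and also $q^2\le(1-z)(2-\frac32z)^2$. Since $\frac38\kappa^2>0.97$, we obtain

$$
\tfrac94\beta_3^2-3p^2-q^2\ge0.76-2.88z-1.32z^2+11.8z^3>0.08 .
$$

The cubic has its minimum near $z=0.325$. Thus $G_\pm<\beta_3$.

Moreover, $|q|\le1+p$ and $p\ge-0.03$. Hence $-G\le s(|c|+0.03)$, and $G_-\le0.53$. With $y=1/E\in[\frac12,\frac45]$, it follows that

$$
\frac{\beta_3-G_-}{E^2}\ge\frac\kappa2\sqrt{2y-\tfrac23}-0.53y^2>0.33 . \tag{C5}
$$

The last inequality holds at both endpoints, and hence throughout by concavity.

*Shapes with $z\ge3/4$.* By (B2),

$$G_+\le|q|/2\le0.18,\qquad G_-\le\sqrt{p^2+q^2}\le1.61-5\zeta .$$

Since $\beta_3\ge0.928(1+\zeta)$, the first two inequalities in (C4) hold here as well. Furthermore,

$$
\int_0^\pi\frac{(G_--\beta_3)_+}{E^2}\,du\le\int_0^\pi(0.682-5.9\cos^2u)_+\,du
\le\frac{\frac43(0.682)(0.34)}{0.94}<0.33 .
$$

This positive contribution can occur only if $u_1>\pi/3$. In that case, (C5) supplies a negative contribution of size at least $0.33\,\pi/3>0.34$. This proves (C4). ∎
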